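\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bracket}[2]{\langle\, #1 \,|\, #2 \,\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\mainmatter

\title{Roundness of the Utility Space without Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Roundness of the Utility Space without Curvature}
\institute{}
\maketitle

\begin{abstract}
Durand, Kloeckner, Mathieu and Noirie showed that, with at least four
candidates, a Riemannian metric on the space of non-indifferent expected
utilities is a constant multiple of the round metric exactly when unanimity
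segments are geodesics and permutations of the candidates are isometries.
Their argument relies on Beltrami's theorem, the classification of spaces of
constant curvature and the fundamental theorem of projective geometry.
We give a short, self-contained proof that needs none of these results.
It consists of one differentiation along a great circle, followed by a
largest-eigenvalue argument.
\end{abstract}

\section{Introduction}

\noindent\textbf{Motivation.}
Expected utilities \cite{vnm} over $m$ candidates form a sphere of dimension
$m-2$, once total indifference is set aside. To say that two voters have close
opinions, or to draw a voter uniformly at random, one would like a metric on
this sphere. Durand, Kloeckner, Mathieu and Noirie \cite[Theorem~5]{dkmn}
proved that, for $m\geq 4$, two requirements single out the round metric up to
scale: geodesics should respect unanimous preferences, and the names of the
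candidates should not matter.

The statement is elementary, but its proof in \cite{dkmn} draws on three
substantial theorems. Beltrami's theorem \cite{beltrami} shows that the
curvature is constant. The classification of spaces of constant curvature then
provides an isometry with a standard sphere, and the fundamental theorem of
projective geometry shows that this isometry comes from a linear map. Finally,
the resulting inner product is identified with the help of a regular simplex.
Short proofs of Beltrami's theorem exist (see \cite{matveev}, and
\cite{eastwood} for surfaces), but they replace only the first of these steps.

The most direct alternative that we know from the literature is to list all the
metrics with the required geodesics, and to impose the symmetry afterwards.
A change of unknown turns the condition on geodesics into a linear system of
partial differential equations. This is due to R.~Liouville \cite{liouville} in
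dimension two and to Sinjukov \cite{sinjukov} and Mike\v s \cite{mikes} in
general. Eastwood and Matveev \cite{em} present the method: the system is
differentiated twice to close it, and can then be solved when the geodesics are
straight lines. One may also go through the classification of Killing tensors
on the sphere, surveyed in \cite{ambrozio}. In both cases, the main work is to
solve an overdetermined system.

\medskip
\noindent\textbf{Contributions and plan.}
We prove the full theorem of \cite{dkmn} without computing a curvature or
solving such a system. We borrow the classical change of unknown, and derive
directly a single conservation law for it. Our contribution is the observation
that this law already suffices: combined with the symmetry, it gives the
theorem in a few lines of linear algebra. The argument is the same for all
$m\geq 4$, and the only Riemannian tools it requires are the Levi-Civita
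connection and the geodesic equation.

Section~\ref{sec:model} sets up the model. The conservation law is established
in Section~\ref{sec:conservation}, and the theorem in Section~\ref{sec:round}.
In Section~\ref{sec:application}, the same proof tells us how far the symmetry
assumption can be weakened.

\section{Utility Space and Unanimity Segments}\label{sec:model}

This section recalls the objects of \cite{dkmn} and places them on a Euclidean
sphere. Unless stated otherwise, $m\geq 4$, and we put $n=m-2$.

An agent with utility vector $u\in\R^m$ ranks the lotteries $L$ over the
candidates according to the canonical inner product $\bracket{u}{L}$. Her
ranking is unchanged if $u$ is replaced by $\alpha u+\beta(1,\ldots,1)$, with
$\alpha>0$ and $\beta\in\R$. The \emph{utility space} $\cU_m$ is the quotient
of $\R^m$ by these transformations, and $\tilde 0$ is the class of total
indifference. Let
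$$
\cH=\Big\{u\in\R^m : \sum_i u_i=0\Big\},
\qquad
\cS=\{u\in\cH : \|u\|=1\}.
$$
Each class other than $\tilde 0$ has exactly one representative in $\cS$, so we
identify $\cU_m\setminus\{\tilde 0\}$ with the $n$-dimensional sphere $\cS$.
Orthogonal complements are always taken in $\cH$. Thus the tangent space at
$x\in\cS$ is $x^\perp$, and the \emph{round metric} $\xi_0$ is the restriction
of the canonical inner product to these spaces.

The \emph{sum} $\sum\{u,v\}$ of $u,v\in\cS$ is the set of classes of the
vectors $\alpha u+\beta v$ with $\alpha,\beta\geq 0$. It consists of the
opinions that agree with every comparison of lotteries shared by $u$
and~$v$.\footnote{This interpretation is not used below. It holds because
differences of lotteries fill a neighborhood of $0$ in $\cH$, and, by Farkas'
lemma, a linear form is nonnegative wherever two given linear forms are
nonnegative iff it is a nonnegative combination of them.}
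For $v\neq -u$, the \emph{unanimity segment} of $u$ and $v$ is this sum with
$\tilde 0$ removed. In other words, it is the shorter great-circle arc from $u$
to $v$.

Lastly, a permutation $\sigma$ of the candidates acts by
$\Phi_\sigma(u)=(u_{\sigma(1)},\ldots,u_{\sigma(m)})$. This is an orthogonal
transformation of $\cH$, so it preserves $\cS$.

\section{A Conserved Quantity}\label{sec:conservation}

We now draw from the condition on geodesics the one fact that we need. The
symmetry between candidates plays no role yet.

A Riemannian metric $\xi$ on $\cS$ can be written
$\xi_x(y,z)=\bracket{G_x y}{z}$, where $G_x$ is a symmetric positive definite
operator on $x^\perp$. Define
$$
B_x=(\det G_x)^{\frac{1}{n+1}}\,G_x^{-1}.
$$
Since $\det B_x=(\det G_x)^{-\frac{1}{n+1}}$, the metric is recovered by
\begin{equation}\label{eq:recover}
G_x=\frac{B_x^{-1}}{\det B_x}.
\end{equation}

The field $B$ is the unknown of the linear system of Liouville and Sinjukov,
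and the next lemma is a consequence of that system (equation~(2.3) in
\cite{em}). A similar computation along lines, for Hermitian metrics, appears
in \cite[Lemma~12]{timorin}. We prove the lemma from scratch.

\begin{lem}\label{lem:conservation}
Suppose that every unanimity segment is a segment of a geodesic of $\xi$.
Then, for each $w\in\cH$, the number
$$
q(w)=\bracket{B_x w}{w}
$$
is the same for all the points $x\in\cS$ orthogonal to $w$.
\end{lem}

\begin{proof}
Let $\nabla$ and $\nabla^0$ be the Levi-Civita connections of $\xi$ and
$\xi_0$. Both are torsion-free, so $\Gamma=\nabla-\nabla^0$ is a symmetric
bilinear map on each tangent space. A great circle traveled at constant round
speed, with velocity $v$, has $\nabla$-acceleration $\Gamma(v,v)$. By
assumption it is locally a reparametrized geodesic of $\xi$, so this
acceleration is collinear with the velocity:
\begin{equation}\label{eq:collinear}
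\Gamma(v,v)\wedge v=0\quad\text{for every tangent vector } v.
\end{equation}

As $\dim w^\perp\geq 2$, any two points of $\cS\cap w^\perp$ lie on a great
circle $\gamma$ contained in $w^\perp$. It is therefore enough to show that
$\bracket{B_{\gamma(t)}w}{w}$ is constant, where $t$ is the round arc length.
Put $f_1=\dot\gamma$, and let $f_2,\ldots,f_n$ be a fixed orthonormal basis of
the orthogonal complement of the plane of $\gamma$. The frame
$(f_1,\ldots,f_n)$ is orthonormal and $\nabla^0$-parallel along $\gamma$, and
we write vectors and operators as matrices in this frame. In particular, $w$ is
a constant column whose first entry is zero.

Let $A=\Gamma(f_1,\cdot)$. By \eqref{eq:collinear}, $Af_1=2af_1$ for some
function $a(t)$. Substitute $v=f_1+sy$ in \eqref{eq:collinear}, where $y$ is
any tangent vector at $\gamma(t)$. The coefficient of $s$ gives
$2(Ay-ay)\wedge f_1=0$, that is, $Ay-ay\in\R f_1$. Hence
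$$
A=\begin{pmatrix}2a & *\\ 0 & \;a\,\Id_{n-1}\end{pmatrix},
\qquad
\tr A=(n+1)a,
\qquad
A^\top w=aw.
$$

Since $\nabla_{\dot\gamma}f_i=Af_i$ and $\nabla$ preserves $\xi$, the matrix
$G=(\xi(f_i,f_j))_{i,j}$ satisfies $\dot G=A^\top G+GA$. Consequently,
\begin{align*}
\frac{d}{dt}\log\det G
  &=\tr(G^{-1}\dot G)=2\tr A=2(n+1)a,\\
\frac{d}{dt}\big(w^\top G^{-1}w\big)
  &=-w^\top\big(G^{-1}A^\top+AG^{-1}\big)w=-2a\,w^\top G^{-1}w.
\end{align*}
So the product $(\det G)^{\frac{1}{n+1}}\,w^\top G^{-1}w$ has derivative zero.
\qed
\end{proof}

\section{Characterization of the Round Metric}\label{sec:round}

We can now bring in the symmetry. If $q$ were known to be a quadratic form on
$\cH$, we could follow the usual proof of Schur's lemma: its top eigenspace is
invariant, hence is the whole space. Lemma~\ref{lem:conservation} only says
that $q$ is quadratic on each hyperplane. This is enough, because the property
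of being a linear subspace is tested on two vectors at a time. Such a reduction
to pairs of vectors is familiar from the characterization of inner products by
Jordan and von Neumann \cite{jvn}, although we do not use their result.

\begin{thm}[Durand, Kloeckner, Mathieu and Noirie]\label{thm:round}
For $m\geq 4$, the following two properties of a Riemannian metric $\xi$ on
$\cS=\cU_m\setminus\{\tilde 0\}$ are equivalent.
\begin{enumerate}
\item\label{it:axioms}
  \begin{enumerate}
  \item\label{it:geodesics} The unanimity segment of any two non-antipodal
  points is a segment of a geodesic of $\xi$, and
  \item\label{it:neutral} all the maps $\Phi_\sigma$ are isometries of $\xi$.
  \end{enumerate}
\item\label{it:round} $\xi=\lambda\xi_0$ for some constant $\lambda>0$.
\end{enumerate}
\end{thm}

\begin{proof}
Great circles are geodesics of $\lambda\xi_0$ and orthogonal maps are
isometries of it, which gives \ref{it:round}~$\Rightarrow$~\ref{it:axioms}.

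Assume \ref{it:axioms}, and let $q$ be the function of
Lemma~\ref{lem:conservation}. On the compact set of orthonormal pairs $(x,w)$
of $\cH$, the continuous function $\bracket{B_x w}{w}$ attains a maximum $c>0$.
Hence the set
$$
E=\{w\in\cH : q(w)=c\,\|w\|^2\}
$$
contains a nonzero vector. For each $x\in\cS$, the symmetric operator
$c\,\Id-B_x$ is positive semidefinite, so its quadratic form vanishes exactly
on its kernel:
\begin{equation}\label{eq:kernel}
E\cap x^\perp=\ker(c\,\Id-B_x).
\end{equation}
Since $\dim\cH\geq 3$, any two vectors of $E$ lie in a common $x^\perp$. By
\eqref{eq:kernel}, their linear combinations belong to $E$. Thus $E$ is a
linear subspace of $\cH$.

Each $\Phi_\sigma$ is orthogonal and preserves $\xi$, so
$G_{\Phi_\sigma x}=\Phi_\sigma G_x\Phi_\sigma^{-1}$, and likewise for $B$.
Therefore $q$ and $E$ are invariant under permutations of the coordinates.
Take a nonzero $w\in E$. Its coordinates sum to zero, so $w_i\neq w_j$ for some
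$i,j$. If $\tau$ is the transposition of $i$ and $j$, then $E$ contains
$$
w-\Phi_\tau w=(w_i-w_j)(e_i-e_j),
$$
where $(e_1,\ldots,e_m)$ is the canonical basis of $\R^m$. By invariance, $E$
contains all the vectors $e_k-e_l$, so $E=\cH$.

Now \eqref{eq:kernel} gives $B_x=c\,\Id$ for every $x$, and \eqref{eq:recover}
gives $\xi=c^{-(n+1)}\xi_0$.
\qed
\end{proof}

The assumption $m\geq 4$ served to join two points of $\cS\cap w^\perp$ by a
great circle in $w^\perp$, and to find a point orthogonal to two given vectors.
As observed in \cite{dkmn}, it cannot be dropped. For $m=3$, the space $\cS$ is
a circle, on which every metric satisfies \ref{it:geodesics}. The metric
$(1+x_1^2x_2^2x_3^2)\,\xi_0$, for instance, also satisfies \ref{it:neutral}
without being a constant multiple of $\xi_0$.

\section{Application: Weaker Symmetry Assumptions}\label{sec:application}

Permutations entered the proof only to show that a nonzero invariant subspace
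is all of $\cH$. This suggests the following refinement, which could also be
deduced from the classical description of the metrics satisfying
\ref{it:geodesics}.

\begin{prop}\label{prop:groups}
Let $m\geq 4$ and let $K$ be a group of orthogonal transformations of $\cH$.
The positive constant multiples of $\xi_0$ are the only $K$-invariant
Riemannian metrics satisfying \ref{it:geodesics} iff the only $K$-invariant
subspaces of $\cH$ are $\{0\}$ and~$\cH$.
\end{prop}

\begin{proof}
If there is no other invariant subspace, then the subspace $E$ in the proof of
Theorem~\ref{thm:round} equals $\cH$, and we conclude as before.

Conversely, let $V$ be another invariant subspace, and let $T$ be the linear
map equal to $2\,\Id$ on $V$ and to $\Id$ on $V^\perp$. The diffeomorphism
$x\mapsto Tx/\|Tx\|$ of $\cS$ commutes with $K$ and sends unanimity segments
to unanimity segments. So the pullback $\xi$ of $\xi_0$ by this map is
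$K$-invariant and satisfies \ref{it:geodesics}. But for unit vectors $x\in V$
and $y\in V^\perp$, we have $\xi_x(y,y)=1/4$ and $\xi_y(x,x)=4$.
\qed
\end{proof}

For example, let $K$ be a group of permutations that is transitive on ordered
pairs of distinct candidates. The orthogonal projection of $\R^m$ onto an
invariant subspace of $\cH$ commutes with $K$. Its matrix thus has one value on
the diagonal and one value off it, so it acts on $\cH$ as a scalar, and the
subspace is $\{0\}$ or $\cH$. In particular, in Theorem~\ref{thm:round} it is
enough to require \ref{it:neutral} for even permutations.

\section{Conclusion}

For four candidates or more, the characterization of the round metric in
\cite{dkmn} comes down to two facts, one for each assumption. Unanimity makes
$\bracket{B_x w}{w}$ independent of the point $x$ orthogonal to $w$. The
directions that maximize this quantity then form a linear subspace, and the
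symmetry between candidates forces that subspace to be all of $\cH$.

\end{document}
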